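# A Short Proof of Consistency for the Classification of Nonparametric Regression Functions in Panels

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Vogt and Linton (2015) that clustering kernel estimates recovers the latent classes of a nonparametric panel model with fixed effects. The setting is theirs: $n$ independent, stationary and exponentially mixing series of length $T$, errors with more than four moments, design densities bounded below, a known number of distinct curves, and a bandwidth $h\to0$ with $T^{1/2}h\to\infty$. Plancherel's identity and a count of design points replace the uniform convergence theory of the original proof. They bound the probability of any misclassification by $Cn/(Th)^2$, which vanishes under the original condition $n=O(T)$. Under the original smoothness and growth conditions and equicontinuity of the conditional variances, we also derive the limit distribution of the estimated class curves, with a corrected variance for fixed $n$.

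**Key words:** Classification of regression curves; kernel estimation; panel data; Plancherel's identity; strong mixing.
**AMS 2010 subject classifications:** 62G08; 62G20; 62H30.

## 1 Introduction

A panel model with latent classes lies between the model in which all individuals share one regression curve and the model in which each has its own. Its usefulness depends on whether the classes can be recovered from the data. Vogt and Linton (2015), henceforth VL, proved that they can, even when the curves are nonparametric and fixed effects are present. Our purpose is to give a simpler proof of this result.

The observations $(Y_{it},X_{it})$, $1\le i\le n$, $1\le t\le T$, with $n\ge2$, satisfy

$$Y_{it}=m_i(X_{it})+\alpha_i+\gamma_t+\varepsilon_{it},\qquad \mathbb E[\varepsilon_{it}|X_{it}]=0,\qquad \mathbb E[m_i(X_{it})]=0. \tag{1.1}$$

The fixed effects $\alpha_i$ and $\gamma_t$ are unrestricted. For a fixed $K_0$, there are non-empty classes $G_1,\dots,G_{K_0}$ partitioning $\{1,\dots,n\}$ and fixed functions $g_1,\dots,g_{K_0}$ with

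$$m_i=g_k\quad\text{for } i\in G_k. \tag{1.2}$$

VL cluster kernel estimates $\widehat m_i$ by their $L_2$-distances. Their main result (Theorems 3.1 and 3.2 there) is that the estimated partition is exactly right with probability tending to one.

Their proof rests on the convergence of $\widehat m_i(w)$ uniformly in $i$ and $w$. In the tradition of Bosq (1998) and Hansen (2008), they truncate the errors, discretize $w$, form blocks, couple the blocks with independent copies, bound the block variances and derive an exponential inequality. This programme is needed for four kernel averages. The journal version, Vogt and Linton (2017), treats a thresholding algorithm, and Vogt and Linton (2020) cluster by suprema over locations and bandwidths. In parametric models, Bonhomme and Manresa (2015) and Dzemski and Okui (2020) obtain exact recovery from exponential tail bounds. We know of no earlier proof of the theorem of VL that avoids uniform convergence of the smoothers.

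The algorithms, however, see only $L_2$-distances, and two observations suffice to control these.

(i) The Fourier transform of the noise in the numerator of $\widehat m_i$ is the transform of the kernel times a sample mean *which does not involve the bandwidth*. The ordinary fourth moment bound for sample means thus shows that the noise is large in $L_2$ with probability $O((Th)^{-2})$. Summing over $n=O(T)$ individuals gives $O(1/(Th^2))$, and the bandwidth condition of VL says exactly that this tends to zero.

(ii) The denominator need not be shown to converge. It only has to stay away from zero, which is a one-sided statement about the number of design points in an interval.

The resulting proof has no truncation, no coupling and no variance calculation for kernel averages. From mixing theory it takes only Davydov's covariance inequality and the subadditivity of mixing coefficients.

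The individual tools are classical. Fourier representations of kernel estimators go back to Parzen (1962) and Watson and Leadbetter (1963), and Bierens (1983) used them for regression with dependent data. For the fourth moment bound and its proof, see Yokoyama (1980) and Doukhan and Louhichi (1999). In (ii) we combine a convexity device of Hoeffding (1963, Section 5) with the product inequality of Volkonskii and Rozanov (1959). The limit distribution uses the blocks of Bernstein (1927) and a moment expansion of a ratio; cp. Doukhan and Lang (2009).

Section 2 recalls the estimators and Section 3 states the results. The classification theorem is proved by the first proof of Appendix A together with Appendix B. The rest of Appendix A concerns the limit distribution. As in the main results of VL, $K_0$ is taken as known.

## 2 Estimation

All estimators in this section are those of VL.

### 2.1 Estimation of the regression functions $m_i$

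Subtract from $Y_{it}$ the average $(n-1)^{-1}\sum_{j\ne i}Y_{jt}$, and centre the result at its mean over $t$. This removes the fixed effects and leaves

$$\widehat Y_{it}=\eta_{it}-Z_{it}-(\overline\eta_i-\overline Z_i),\qquad \eta_{it}=m_i(X_{it})+\varepsilon_{it},\qquad Z_{it}=\frac1{n-1}\sum_{j\ne i}\eta_{jt}, \tag{2.1}$$

where $\overline\eta_i$ and $\overline Z_i$ are time averages. With $K_h(v)=h^{-1}K(v/h)$ and $0/0=0$, set

$$\widehat f_i(w)=\frac1T\sum_{t=1}^TK_h(X_{it}-w),\qquad \widehat m_i(w)=\frac1{T\widehat f_i(w)}\sum_{t=1}^TK_h(X_{it}-w)\widehat Y_{it}.$$

### 2.2 Estimation of the groups $G_1,\dots,G_{K_0}$

Let $\pi\ge0$ be a bounded weight function supported in $[0,1]$. Write $\Delta(\phi,\psi)=\int(\phi-\psi)^2\pi$ and $\widehat\Delta_{ij}=\Delta(\widehat m_i,\widehat m_j)$.

**The preliminary algorithm.** Start from the partition with the single member $\{1,\dots,n\}$ and carry out the following steps $K_0-1$ times.

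1. Select a member $S$ of the current partition which maximizes $\max_{i,j\in S}\widehat\Delta_{ij}$.
2. Choose any $i\in S$ and sort the indices $j\in S$ by the value of $\widehat\Delta_{ij}$.
3. Split $S$ in two at a largest jump between consecutive values.

The result is $\{\widetilde G_k:1\le k\le K_0\}$. The choice of $i$ and the resolution of ties may depend on the data.

**The $k$-means algorithm.** Start from $\{\widetilde G_k\}$. Compute the mean of the curves $\widehat m_i$ in each group, and reassign every $i$ to the group whose mean is closest to $\widehat m_i$ in terms of $\Delta$. Repeat until nothing changes. The result is $\{\widehat G_k:1\le k\le K_0\}$.

### 2.3 Estimation of the functions $g_1,\dots,g_{K_0}$

Put $n_k=|G_k|$, $\widehat n_k=|\widehat G_k|$ and $\widehat g_k=\widehat n_k^{-1}\sum_{i\in\widehat G_k}\widehat m_i$. Whenever the estimated partition is correct, we label it so that $\widehat G_k=G_k$.

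## 3 Asymptotics

Limits are taken as $T\to\infty$, with non-random $n=n(T)$ and $h=h(T)$. The positive constants $c$ and $C$ may change from line to line and do not depend on $i$, $n$ or $T$.

### 3.1 Assumptions

**(C1)** The series $\{(X_{it},\varepsilon_{it})\}_t$ are independent across $i$ and strictly stationary. Their strong mixing coefficients at lag $\ell\ge0$ are at most $\alpha(\ell)=Ce^{-c\ell}$.

**(C2)** Each $g_k$ is Lipschitz on $[0,1]$. The regressor $X_{it}$ takes values in $[0,1]$ and has a density $f_i\ge c$ there.

**(C3)** $\mathbb E|\varepsilon_{it}|^\theta\le C$ for some $\theta>4$.

**(C4)** $h\to0$ and $T^{1/2}h\to\infty$.

**(C5)** $K$ is a symmetric Lipschitz probability density with compact support.

With the usual normalization $\int K=1$, each condition follows from the one with the same number in VL. The classes are understood to be distinct, that is, $\Delta(g_k,g_l)>0$ for $k\ne l$. VL use this too; it is the inequality $\Delta_{\min}>0$ following their (A.6).

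The next condition is also part of the assumptions of VL. We need it only for the limit distribution.

**(C6)** $n\le CT$, and $n$ is either fixed or diverging. The functions $g_k$ and $f_i$ are twice continuously differentiable on $[0,1]$. The functions $f_i,f_i',f_i''$ and the joint densities of $(X_{it},X_{it'})$, $t\ne t'$, are uniformly bounded. Moreover, $\mathbb E[|\varepsilon_{it}|^\theta|X_{it}]\le C$.

### 3.2 Main results

**Theorem 3.1.** *Under (C1)–(C5), for all sufficiently large $T$,*

$$\mathbb P\Big(\{\widetilde G_k\}\ne\{G_k\}\ \text{ or }\ \{\widehat G_k\}\ne\{G_k\}\Big)\le\frac{Cn}{(Th)^2}.$$

*In particular, this probability tends to zero if $n=O(T)$.*

This contains Theorems 3.1 and 3.2 of VL in full, with no restriction on the class sizes. It also covers larger panels: for $h$ of order $T^{-1/5}$, it suffices that $n=o(T^{8/5})$. The proof does not require the largest jump to be unique, which VL assume for convenience in theirs.

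To describe the limit distribution of $\widehat g_k$, let $\sigma_i^2(w)=\mathbb E[\varepsilon_{it}^2|X_{it}=w]$ and $\tau_i^2=\operatorname{Var}(Z_{it})$, and define

$$B_k(w)=\frac{c_k^{5/2}}2\Big(\int v^2K(v)\,dv\Big)\lim\frac1{n_k}\sum_{i\in G_k}\frac{g_k''(w)f_i(w)+2g_k'(w)f_i'(w)}{f_i(w)},$$

$$V_k(w)=\Big(\int K^2\Big)\lim\frac1{n_k}\sum_{i\in G_k}\frac{\sigma_i^2(w)+\tau_i^2}{f_i(w)}.$$

**Theorem 3.2.** *Assume (C1)–(C6), and fix $k$ and $w\in(0,1)$. Suppose that $h(n_kT)^{1/5}\to c_k\in(0,\infty)$, that the two limits above exist, and that the functions $\sigma_i^2$ are equicontinuous at $w$. Then*

$$\sqrt{\widehat n_kTh}\,\big(\widehat g_k(w)-g_k(w)\big)\xrightarrow{d}\mathcal N\big(B_k(w),V_k(w)\big).$$

By Theorem 3.1, the bandwidth condition is equivalent to $h(\widehat n_kT)^{1/5}\xrightarrow{P}c_k$, the form used in Theorem 3.3 of VL. Our statement differs from theirs in two respects.

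First, we state a continuity condition on $\sigma_i^2$. Some such condition is necessary, since $\sigma_i^2$ is otherwise defined only almost everywhere.

Second, their variance omits $\tau_i^2$. As $\tau_i^2=O(1/n)$, the formulas agree when $n\to\infty$. For fixed $n$ the term cannot be dropped. Take $n=2$, $K_0=1$ and $g_1=0$, with uniform regressors and standard normal errors, all independent. Differencing in (2.1) doubles the error variance, and the limit variance is $2\int K^2$ rather than $\int K^2$. Vogt and Linton (2020, Section 3.1) note a similar distinction between bounded and diverging $n$ for a related statistic.

## Appendix A

This appendix derives the theorems from two lemmas proved in Appendix B. We write $\|U\|_r=(\mathbb E|U|^r)^{1/r}$ and use two standard facts.

The first is that the mixing coefficient of a vector of independent processes is at most the sum of their coefficients (Bradley, 2005, Theorems 5.1 and 5.2). The second is Davydov's inequality (Bosq, 1998, Corollary 1.1). If $U$ depends on a series with coefficients at most $\alpha(\cdot)$ up to time $t$, and $U'$ on the series from time $t+\ell$ onwards, then

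$$|\operatorname{Cov}(U,U')|\le C\alpha(\ell)^{1-1/r-1/r'}\|U\|_r\|U'\|_{r'} \tag{A.1}$$

for $r,r'\in(1,\infty]$ with $1/r+1/r'<1$. Taking $r=r'=\infty$ and removing one factor at a time gives

$$\Big|\mathbb E\prod_{l=1}^LU_l-\prod_{l=1}^L\mathbb EU_l\Big|\le CL\alpha(q) \tag{A.2}$$

for complex variables with $|U_l|\le1$ which depend on successive time windows at least $q$ apart.

### Proof of Theorem 3.1

We may assume $K_0\ge2$. Let $4\beta$ be the smallest distance between distinct elements of the finite set $\{\Delta(g_k,g_l):1\le k,l\le K_0\}$, which contains $0$. Since $\Delta^{1/2}$ satisfies the triangle inequality, there is a fixed $\delta>0$ such that

$$\Delta(\phi,g_k)\le\delta,\quad\Delta(\psi,g_l)\le\delta\quad\Longrightarrow\quad|\Delta(\phi,\psi)-\Delta(g_k,g_l)|<\beta. \tag{A.3}$$

By Lemma B.1, it suffices to show that both algorithms succeed whenever $\max_i\Delta(\widehat m_i,m_i)\le\delta$.

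Suppose that the current partition has fewer than $K_0$ members, each a union of classes. By (A.3), $\max_{i,j\in S}\widehat\Delta_{ij}$ is below $\beta$ if $S$ is a single class and above $3\beta$ otherwise. The selected $S$ therefore contains at least two classes.

For any $i\in S$, the true distances $\Delta(m_i,m_j)$, $j\in S$, then take at least two values. The estimates $\widehat\Delta_{ij}$ and $\widehat\Delta_{ij'}$ differ by less than $2\beta$ if the true distances agree, and by more than $2\beta$ if they do not. So every largest jump exceeds $2\beta$ and cannot separate two members of one class. After $K_0-1$ splits we have $K_0$ non-empty unions of classes, and these must be the classes themselves.

By convexity, the mean $\psi_k$ of the curves $\widehat m_i$, $i\in G_k$, satisfies $\Delta(\psi_k,g_k)\le\delta$. By (A.3), $\Delta(\widehat m_i,\psi_k)$ is below $\beta$ for $i\in G_k$ and above $3\beta$ otherwise. Hence the $k$-means algorithm changes nothing. □

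### Proof of Theorem 3.2

Write $N=n_k$, $g=g_k$ and $s=\sqrt{NTh}$. Sums over $i$ run over $G_k$, and all bounds are uniform in $i$. Since $1\le N\le CT$, we have $cT^{-2/5}\le h\le CT^{-1/5}$ and $s\le CT\sqrt h$. We may assume $\theta\le9/2$. Define

$$K_{it}=K_h(X_{it}-w),\qquad \xi_{it}=\eta_{it}-g(w),\qquad A_i=\frac1T\sum_tK_{it}\xi_{it},$$

$$\overline f_i=\mathbb EK_{it}=f_i(w)+O(h),\qquad D_i=\widehat f_i(w)-\overline f_i,\qquad \widetilde f_i=\max\{\widehat f_i(w),\kappa\}.$$

Here $\kappa$ is the constant in (B.2), reduced if necessary so that $\overline f_i\ge2\kappa$. By (2.1), (B.2) and Theorem 3.1, with probability tending to one we have $\widehat n_k=N$ and

$$\widehat g_k(w)-g(w)=\frac1N\sum_i\frac{A_i}{\overline f_i}+\frac1N\sum_iR_i-\Gamma-\frac1N\sum_i(\overline\eta_i-\overline Z_i),$$

where

$$R_i=A_i\Big(\frac1{\widetilde f_i}-\frac1{\overline f_i}\Big),\qquad \Gamma=\frac1{NT}\sum_i\sum_t\frac{K_{it}Z_{it}}{\widetilde f_i}.$$

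By independence and Lemma B.2, the last term of the decomposition has second moment $O(1/(NT))=o(s^{-2})$. Taylor's formula and the symmetry of $K$ give

$$\mathbb EA_i=\frac{h^2}2\Big(\int v^2K(v)\,dv\Big)(g''f_i+2g'f_i')(w)+o(h^2),$$

so $sN^{-1}\sum_i\mathbb EA_i/\overline f_i\to B_k(w)$. We show below that

$$\frac sN\sum_iR_i=o_p(1), \tag{A.4}$$

$$s\Gamma=o_p(1)\ \text{ if } n\to\infty,\qquad s\Gamma=\frac s{NT}\sum_i\sum_t\frac{K_{it}Z_{it}}{\overline f_i}+o_p(1)\ \text{ if } n\text{ is fixed}. \tag{A.5}$$

We need two moment bounds. Let each of $U_{it}$ and $U'_{it}$ stand for $1$, for $\xi_{it}$ or, if $n$ is fixed, for $Z_{it}$. Conditioning on $X_{it}$ gives

$$\|K_{it}U_{it}\|_r\le Ch^{1/r-1}\qquad(1\le r\le\theta). \tag{A.6}$$

For $(j,t')\ne(i,t)$, the event $K_{it}K_{jt'}\ne0$ has probability at most $Ch^2$. By Hölder's inequality, the covariance of $K_{it}U_{it}$ and $K_{jt'}U'_{jt'}$ is thus at most $Ch^{2/\theta-2}(h^2)^{1-2/\theta}=Ch^{-2/\theta}$ in modulus. By (A.1), it is also at most $Ch^{-3/2}\alpha(|t-t'|)^{1/2}$. Summing the smaller bound, we get for each $j\in G_k$

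$$\sum_{t':\,(j,t')\ne(i,t)}\big|\operatorname{Cov}(K_{it}U_{it},K_{jt'}U'_{jt'})\big|\le Ch^{-2/\theta}\log(1/h)=o(h^{-1/2}). \tag{A.7}$$

Now put $\zeta_{it}=\sqrt h\,(K_{it}\xi_{it}-\mathbb EA_i)/\overline f_i$. If $n\to\infty$, consider the $M=N$ series $\{\zeta_{it}\}_t$. If $n$ is fixed, let $M=1$ and consider the single series $N^{-1/2}\sum_i(\zeta_{it}-\sqrt hK_{it}Z_{it}/\overline f_i)$. It remains to prove that the sum of all $MT$ terms, divided by $\sqrt{MT}$, converges to $\mathcal N(0,V_k(w))$.

In both cases the series are independent, centred, stationary and uniformly exponentially mixing. By (A.6), their terms have bounded variances and fourth moments at most $C/h$. By (A.7), their absolute autocovariances at non-zero lags sum to $o(1)$. Equicontinuity gives

$$h\,\mathbb E[K_{it}^2\xi_{it}^2]=\sigma_i^2(w)f_i(w)\int K^2+o(1).$$

As $Z_{it}$ is centred and independent of series $i$, replacing $\xi_{it}$ by $\xi_{it}-Z_{it}$ adds $\tau_i^2$ to $\sigma_i^2(w)$ here. For fixed $n$, the covariances between different $i$ vanish by (A.7), while $\tau_i^2\to0$ if $n\to\infty$. So the average variance of the $M$ series tends to $V_k(w)$.

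Divide time into alternating blocks of length $p=\lfloor T^{1/8}\rfloor$ and gaps of length $q=\lfloor T^{1/16}\rfloor$. The sum of a series over any set $J$ of times has variance $|J|(v+o(1))$, where $v$ is the variance of one term. Hence the $o(T)$ times outside complete blocks are negligible, and the variances of the normalized block sums add up to $V_k(w)+o(1)$. By (A.2), treating these sums as independent changes the characteristic function by at most $CMT\alpha(q)\to0$. Their fourth moments add up to at most

$$\frac{MT}p\cdot\frac{Cp^4}{h(MT)^2}\le\frac{Cp^3}{Th}\to0.$$

Lyapunov's theorem completes the proof. □

**Proof of (A.4).** Let $\rho=T^{-1/2}h^{-5/9}$. Lemma B.2, (A.6) and $\theta\le9/2$ give

$$\|A_i\|_4+\|D_i\|_4\le C\big(h^2+T^{-1/2}h^{2/\theta-1}+T^{-3/4}h^{1/\theta-1}\big)\le C\rho.$$

The function $x\mapsto1/\max\{x,\kappa\}$ is Lipschitz and equals $1/x$ within distance $\kappa$ of $\overline f_i$. Therefore

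$$|R_i|\le C|A_iD_i|,\qquad \big|R_i+A_iD_i/\overline f_i^{\,2}\big|\le C|A_i|D_i^2.$$

The $R_i$ are independent, so the variance of the left side of (A.4) is at most $CTh\rho^4=CT^{-1}h^{-11/9}\to0$.

For the mean, note that $\operatorname{Cov}(K_{it}\xi_{it},K_{it})=O(1)$, because $\mathbb E[\xi_{it}|X_{it}]=O(h)$ wherever $K_{it}\ne0$. With (A.7), this gives $\mathbb E[A_iD_i]=o(1/(T\sqrt h))=o(1/s)$. Finally,

$$s\,\mathbb E[|A_i|D_i^2]\le Cs\rho^3\le CT^{-1/2}h^{-7/6}\le CT^{-1/30}.$$

Thus $s\,\mathbb ER_i\to0$ uniformly in $i$. □

**Proof of (A.5).** For fixed $n$, we have $\|T^{-1}\sum_tK_{it}Z_{it}\|_4\le C\rho$ as above. Replacing $\widetilde f_i$ by $\overline f_i$ thus changes $s\Gamma$ by $O_p(\sqrt{Th}\,\rho^2)=o_p(1)$.

For $n\to\infty$, write

$$\Gamma=\frac1{N(n-1)}\sum_i\sum_{j\ne i}\Gamma_{ij},\qquad \Gamma_{ij}=\frac1T\sum_t\frac{K_{it}\eta_{jt}}{\widetilde f_i}.$$

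The $\eta_{jt}$ are centred and the series are independent. So $\mathbb E[\Gamma_{ij}\Gamma_{i'j'}]=0$ unless $j=j'$ or $(i',j')=(j,i)$. When $j=j'$,

$$|\mathbb E[\Gamma_{ij}\Gamma_{i'j}]|\le\frac1{\kappa^2T^2}\sum_{t,t'}\mathbb E[K_{it}K_{i't'}]\,|\operatorname{Cov}(\eta_{jt},\eta_{jt'})|.$$

By (A.1) and (A.6), this is at most $C/(Th)$ for $i=i'$ and $C/T$ for $i\ne i'$. The terms with $(i',j')=(j,i)$ are at most $C/(Th)$ by the Cauchy–Schwarz inequality. Counting terms,

$$s^2\,\mathbb E\Gamma^2\le\frac{CNTh}{N^2n^2}\Big(\frac{Nn}{Th}+\frac{N^2n}T\Big)\le C\Big(\frac1n+h\Big)\to0.\qquad\square$$

## Appendix B

The following lemma is the only probabilistic input to Theorem 3.1.

**Lemma B.1.** *Under (C1)–(C5), for every $\delta>0$ there is a constant $C$ such that, for all sufficiently large $T$,*

$$\mathbb P\Big(\max_{1\le i\le n}\Delta(\widehat m_i,m_i)>\delta\Big)\le\frac{Cn}{(Th)^2}.$$

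Its proof uses the classical fourth moment inequality, which we prove at the end for completeness.

**Lemma B.2.** *Let $\{\xi_t\}$ be real, centred and strictly stationary, with mixing coefficients at most $Ce^{-c\ell}$, and let $\theta>4$. Then*

$$\mathbb E\Big(\sum_{t=1}^T\xi_t\Big)^4\le C'\big(T^2\|\xi_1\|_{\theta/2}^4+T\|\xi_1\|_\theta^4\big)\le2C'T^2\|\xi_1\|_\theta^4,$$

*where $C'$ depends only on $c$, $C$ and $\theta$.*

**Proof of Lemma B.1.** Let $Q_i(w)=T^{-1}\sum_tK_h(X_{it}-w)(\varepsilon_{it}-Z_{it})$. We show below that, for some $\kappa>0$ and all large $T$,

$$\mathbb E\Big(\int_{\mathbb R}Q_i^2\Big)^2\le\frac C{(Th)^2}, \tag{B.1}$$

$$\mathbb P\Big(\min_i\inf_{w\in[0,1]}\widehat f_i(w)<\kappa\Big)\le\frac{Cn}{(Th)^2}. \tag{B.2}$$

Outside the event in (B.2), $\widehat m_i(w)$ is a convex combination of those $\widehat Y_{it}$ with $|X_{it}-w|\le Ch$. By (2.1) and the Lipschitz continuity of $m_i$,

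$$|\widehat m_i(w)-m_i(w)|\le Ch+\kappa^{-1}|Q_i(w)|+|\overline\eta_i-\overline Z_i|\qquad(0\le w\le1).$$

Hence $\Delta(\widehat m_i,m_i)\le C\{h^2+\int Q_i^2+(\overline\eta_i-\overline Z_i)^2\}$. Lemma B.2, applied to each $\overline\eta_j$, and Minkowski's inequality give $\mathbb E(\overline\eta_i-\overline Z_i)^4\le C/T^2$. Since $h\to0$, the lemma follows from (B.1), Markov's inequality and a union bound over $i$. □

**Proof of (B.1).** Let $\mathcal F$ be the unitary Fourier transform on $L_2(\mathbb R)$. As $Q_i$ is a linear combination of translates of $K_h$,

$$\mathcal FQ_i=\varphi_i\cdot\mathcal FK_h,\qquad \varphi_i(u)=\frac1{n-1}\sum_{j\ne i}\frac1T\sum_{t=1}^Te^{\mathrm iuX_{it}}(\varepsilon_{it}-\eta_{jt}).$$

Fix $u$ and $j\ne i$. The sequence $e^{\mathrm iuX_{it}}(\varepsilon_{it}-\eta_{jt})$ is stationary with mixing coefficients at most $2\alpha(\ell)$. It is centred by (1.1) and independence. Its modulus does not depend on $u$ and has a bounded moment of order $\theta$. Applying Lemma B.2 to the real and imaginary parts and averaging over $j$, we obtain $\|\varphi_i(u)\|_4^2\le C/T$ for all $u$. By Plancherel's identity and Minkowski's integral inequality,

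$$\Big\|\int Q_i^2\Big\|_2=\Big\|\int|\varphi_i|^2|\mathcal FK_h|^2\Big\|_2\le\int\|\varphi_i(u)\|_4^2\,|\mathcal FK_h(u)|^2\,du\le\frac CT\int K_h^2\le\frac C{Th}.\qquad\square$$

**Proof of (B.2).** By (C5), there are $b,d>0$ and $v_0\ge0$ such that $K(v)\ge b$ whenever $v_0\le|v|\le v_0+2d$. Call the intervals $[(l-1)dh,ldh]$, $1\le l\le1/(dh)$, cells. For small $h$ and any $w\in[0,1]$, one of the two intervals $w\pm h[v_0,v_0+2d]$ lies in $[0,1]$ and therefore contains a cell. Thus $\widehat f_i(w)\ge bH/(Th)$, where $H$ is the number of visits of $X_{i1},\dots,X_{iT}$ to that cell.

Fix $i$ and a cell. The probability of a visit at a given time is $p\ge ch$. Put $q=\lceil\sqrt{Th}\,\rceil$ and $L=\lfloor T/q\rfloor$, so that $pL\ge cq$. For $1\le r\le q$, let $H_r$ count the visits at the times $r,r+q,\dots,r+(L-1)q$. The $H_r$ are identically distributed, and $H\ge H_1+\dots+H_q$. Convexity, (A.2) and $1-e^{-1}\ge1/2$ give

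$$\mathbb Ee^{-H/q}\le\frac1q\sum_{r=1}^q\mathbb Ee^{-H_r}\le(1-p/2)^L+CL\alpha(q)\le CTe^{-2\lambda q}$$

for a constant $\lambda>0$. By Markov's inequality, $\mathbb P(H\le\lambda q^2)\le CTe^{-\lambda q}$.

Take $\kappa=b\lambda$ and sum over individuals and cells. The probability in (B.2) is then at most $Cn(T/h)e^{-\lambda\sqrt{Th}}$. By (C4), eventually $T/h\le(Th)^3$, so this is at most $Cn/(Th)^2$. □

**Proof of Lemma B.2.** Let $t_1\le t_2\le t_3\le t_4$, and let $\ell$ be the widest of the three gaps. Cut the product $\xi_{t_1}\xi_{t_2}\xi_{t_3}\xi_{t_4}$ at that gap. Unless the cut is in the middle, one of the two parts has mean zero. By (A.1) and Hölder's inequality,

$$|\mathbb E[\xi_{t_1}\xi_{t_2}\xi_{t_3}\xi_{t_4}]|\le C\alpha(\ell)^{1-4/\theta}\|\xi_1\|_\theta^4+|\mathbb E[\xi_{t_1}\xi_{t_2}]|\,|\mathbb E[\xi_{t_3}\xi_{t_4}]|.$$

At most $T(\ell+1)^3$ quadruples have widest gap $\ell$, so the first terms sum to at most $CT\|\xi_1\|_\theta^4$. By (A.1) again, $|\mathbb E[\xi_t\xi_{t'}]|\le C\alpha(|t-t'|)^{1-4/\theta}\|\xi_1\|_{\theta/2}^2$, so the second terms sum to at most $CT^2\|\xi_1\|_{\theta/2}^4$. Each sorted quadruple occurs at most $24$ times in the expansion of the fourth power. □
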